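\documentclass[final,leqno]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\abs}[1]{|#1|}
\newcommand{\normp}[1]{\|#1\|_p}
\newcommand{\su}[1]{^{(#1)}}
\title{A short proof of the computable perturbation bound for the matrix gamma function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the perturbation bound underlying Miyajima's verification algorithms for the matrix gamma function.
The bound concerns $\|\Gamma(\lambda I_n+M+Q)-\Gamma(\lambda I_n+M)\|_p$, where $M\ge 0$ and $\abs{Q}\le R$ entrywise, and ${\rm Re}(\lambda)>\|M+R\|_p$.
We observe that it equals $\|R\|_p$ times the derivative of an explicit majorant of the Taylor series of $\Gamma$ at $\lambda$.
The majorant property follows from $e^{-t}<1-t+t^2/2$ for $t>0$.
Matrix integrals, estimates for the matrix exponential and series for the incomplete gamma function are not needed.
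One argument covers both the spectral and the Jordan versions of the bound, and allows the constant $\cosh(1)-1$ in them to be lowered to $1/2$.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PERTURBATION BOUND FOR THE MATRIX GAMMA FUNCTION}{PERTURBATION BOUND FOR THE MATRIX GAMMA FUNCTION}

\section{Introduction}\label{sec:I}
Euler's integral
$$
\Gamma(z)=\int_0^\infty e^{-t}t^{z-1}dt, \qquad {\rm Re}(z)>0,
$$
extends to a meromorphic function whose poles are $0,-1,-2,\dots$.
If the spectrum of $A\in\mathbb{C}^{n\times n}$ avoids these poles, then $\Gamma(A)$ is defined as a primary matrix function \cite{H08}.

Cardoso and Sadeghi \cite{CS} developed numerical methods for $\Gamma(A)$, and studied its perturbation by writing it as a matrix integral and splitting the integral at $t=1$.
Miyajima \cite{M20} proposed two algorithms which enclose $\Gamma(A)$ in an interval matrix.
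They reduce $A$ to diagonal blocks $\lambda I+M+Q$, where $Q$ is known only through an entrywise bound $\abs{Q}\le R$.
The matrix $M$ is zero in the first algorithm, which starts from a spectral decomposition.
It is a direct sum of nilpotent Jordan blocks in the second.
The main analytic result of \cite{M20} is a computable bound for the effect of $Q$ on the gamma function of such a block.
It is stated as \cite[Theorem~4.3]{M20} and \cite[Theorem~5.2]{M20} for the two cases, respectively.

The proof in \cite{M20} refines the approach of \cite{CS}.
It locates the spectrum of the block, passes to the matrix integral, and applies a perturbation inequality for the matrix exponential.
The two resulting integrals are expressed through derivatives of the complete and incomplete gamma functions.
A separate lemma \cite[Lemma~2.6]{M20} then expands the derivative of the incomplete gamma function in an alternating series, and estimates its terms in pairs.
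The Jordan case is obtained by analogy.
We are not aware of another proof.

The purpose of this paper is to give a simpler proof, which covers both cases and uses none of these steps.
We exhibit a scalar function $G$ such that the bound is exactly $\normp{R}G'(\normp{M+R})$, and check that the Taylor coefficients of $G$ at $0$ dominate those of $\Gamma$ at $\lambda$.
The bound then follows by comparing two power series term by term.

Such a comparison is Cauchy's classical method of majorants (see \cite[Section~6]{Me}, e.g.).
Its use for Lipschitz estimates of matrix power series is also well known, and finer estimates in Banach algebras are given by Dragomir \cite{D}.
The form of the bound is due to \cite{M20}, and the idea of treating $t<1$ separately is already in \cite{CS,M20}.
Our contribution is the majorant $G$ and its verification.

Section~\ref{sec:P} collects notation and three standard facts.
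Section~\ref{sec:B} states and proves the bound.
Section~\ref{sec:C} contains concluding remarks.

\section{Preliminaries}\label{sec:P}
We write $I_n$ for the identity matrix of order $n$, and $\mathbb{R}_+^{n\times n}$ for the set of entrywise nonnegative matrices.
Absolute values of matrices and vectors, and inequalities between them, are understood entrywise.
For $1\le p\le\infty$, the symbol $\normp{\cdot}$ denotes the vector $p$-norm and the matrix norm induced by it.
If $\abs{X}\le Y$, then $\abs{Xv}\le Y\abs{v}$ for every vector $v$, so that
\begin{equation}\label{eq:mono}
\abs{X}\le Y \quad\Longrightarrow\quad \normp{X}\le\normp{Y}.
\end{equation}
Differentiating Euler's integral under the integral sign gives
\begin{equation}\label{eq:der}
\Gamma\su{k}(z)=\int_0^\infty e^{-t}t^{z-1}(\log t)^k dt, \qquad {\rm Re}(z)>0,\quad k=0,1,\dots.
\end{equation}
We also use the Taylor expansion of a matrix function.

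\begin{lemma}[e.g., Higham {\cite[Theorem~4.7]{H08}}]\label{lm:T}
Let $\varphi$ be analytic in the disk $\abs{z-\lambda}<x$, and let $X\in\mathbb{C}^{n\times n}$ satisfy $\normp{X}<x$.
Then, $\varphi(\lambda I_n+X)$ is defined and equals $\sum_{k=0}^\infty\varphi\su{k}(\lambda)X^k/k!$.
\end{lemma}

\section{Computable perturbation bound}\label{sec:B}
Fix a constant $c\ge 1/2$, and put
$$
\omega(\alpha):=\frac{2\alpha+1}{\alpha^2(\alpha+1)^2}+\frac{c}{(\alpha+2)^2}, \qquad \alpha>0.
$$
The function $\omega$ in \cite{M20} is the one with $c=\cosh(1)-1=0.543\ldots$.

\begin{theorem}\label{th:B}
Let $1\le p\le\infty$, $\lambda\in\mathbb{C}$, $Q\in\mathbb{C}^{n\times n}$ and $M,R\in\mathbb{R}_+^{n\times n}$.
Put $x:={\rm Re}(\lambda)$ and $s:=\normp{M+R}$.
Suppose $\abs{Q}\le R$ and $s<x$, and define
$$
\delta_p:=\normp{R}\bigl(\Gamma'(x+s)+\omega(x+s)+\omega(x-s)\bigr).
$$
Then, $\normp{\Gamma(\lambda I_n+M+Q)-\Gamma(\lambda I_n+M)}\le\delta_p$, and the inequality is strict if $R\ne 0$.
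\end{theorem}

\begin{remark}
Take $c=\cosh(1)-1$.
The case $M=0$ is \cite[Theorem~4.3]{M20}, and the case where $M$ is a direct sum of nilpotent Jordan blocks is \cite[Theorem~5.2]{M20}.
The strict inequalities printed there tacitly assume $R\ne0$, since both sides vanish when $R=0$.
\end{remark}

\begin{proof}
Let $q(t):=1-t+ct^2$. Taylor's theorem gives $q(t)>e^{-t}$ for $t>0$.
For ${\rm Re}(z)>0$ and $\abs{u}<x$, define the analytic functions
\begin{align*}
h(z)&:=\int_0^1q(t)t^{z-1}dt=\frac{1}{z}-\frac{1}{z+1}+\frac{c}{z+2},\\
G(u)&:=\Gamma(x+u)+h(x-u)-h(x+u).
\end{align*}
Since $h'=-\omega$, we have $\delta_p=\normp{R}G'(s)$.

Let $k\ge1$.
The difference $\abs{\log t}^k-(\log t)^k$ is nonnegative, and vanishes for $t\ge1$.
Differentiating $h$ under the integral sign and using (\ref{eq:der}), we obtain
\begin{equation}\label{eq:maj}
\begin{aligned}
G\su{k}(0)&=\Gamma\su{k}(x)+\int_0^1q(t)t^{x-1}\bigl(\abs{\log t}^k-(\log t)^k\bigr)dt\\
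&\ge\Gamma\su{k}(x)+\int_0^\infty e^{-t}t^{x-1}\bigl(\abs{\log t}^k-(\log t)^k\bigr)dt\\
&=\int_0^\infty e^{-t}t^{x-1}\abs{\log t}^kdt\ \ge\ \abs{\Gamma\su{k}(\lambda)},
\end{aligned}
\end{equation}
where the first inequality is strict for $k=1$.

By (\ref{eq:mono}), the norms of $M$ and $M+Q$ are at most $s$, and that of $Q$ is at most $\normp{R}$.
Hence, the telescoping sum $(M+Q)^k-M^k=\sum_{i=0}^{k-1}(M+Q)^iQM^{k-1-i}$ has norm at most $ks^{k-1}\normp{R}$.
As $\Gamma$ is analytic in $\abs{z-\lambda}<x$ and $s<x$, Lemma~\ref{lm:T} and (\ref{eq:maj}) yield
\begin{align*}
\normp{\Gamma(\lambda I_n+M+Q)-\Gamma(\lambda I_n+M)}
&\le\normp{R}\sum_{k=1}^\infty\frac{\abs{\Gamma\su{k}(\lambda)}}{(k-1)!}s^{k-1}\\
&\le\normp{R}\sum_{k=1}^\infty\frac{G\su{k}(0)}{(k-1)!}s^{k-1}=\normp{R}G'(s)=\delta_p.
\end{align*}
If $R\ne0$, then the term $k=1$ makes the second inequality strict.
\end{proof}

\begin{remark}
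The proof does not use \cite[Lemma~2.6]{M20}, but the polynomial $q$ also reduces that lemma to one line.
Indeed, if $\gamma(\alpha):=\int_0^1e^{-t}t^{\alpha-1}dt$ for $\alpha>0$, then
$$
-\gamma'(\alpha)=\int_0^1e^{-t}t^{\alpha-1}\abs{\log t}\,dt<\int_0^1q(t)t^{\alpha-1}\abs{\log t}\,dt=-h'(\alpha)=\omega(\alpha).
$$
\end{remark}

No entry of a matrix exceeds its $p$-norm in modulus.
Theorem~\ref{th:B} therefore gives the enclosures of \cite[Corollaries~4.6 and 5.3]{M20}.

\begin{corollary}\label{cr:B}
Suppose the assumptions of Theorem~\ref{th:B} hold for both $p=1$ and $p=\infty$.
Then, every entry of $\Gamma(\lambda I_n+M+Q)$ lies within $\min(\delta_1,\delta_\infty)$ of the corresponding entry of $\Gamma(\lambda I_n+M)$.
\end{corollary}

\section{Concluding remarks}\label{sec:C}
We have derived both perturbation bounds of \cite{M20} from the scalar inequality (\ref{eq:maj}).
The derivation also explains their shape.
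For even $k$, the derivative $\Gamma\su{k}(x)$ already dominates $\abs{\Gamma\su{k}(\lambda)}$.
For odd $k$, the integrand in (\ref{eq:der}) at $z=x$ is negative on $(0,1)$, and the odd function $h(x-u)-h(x+u)$ supplies the necessary correction.
Its derivative at $u=s$ is the term $\omega(x+s)+\omega(x-s)$ in $\delta_p$.
Since $\delta_p$ increases with $c$, the choice $c=1/2$ gives a slightly smaller radius than that in \cite{M20} whenever $R\ne0$, at no additional cost.

\end{document}
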